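# A Randomized Derivative Follower for Time-Dependent Quasi-Concave Profits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A derivative follower sets prices knowing only whether its profit has dropped since the previous trading period. Van Bragt, Somefun, Kutschinski and La Poutré showed that such an algorithm can converge to the peak of a fixed unimodal function of one price. We give a randomized derivative follower for $n$ prices in a compact convex set. The profit function may change in every period, provided that the sequence of functions is fixed in advance. Our main theorem gives a logarithmic bound on the expected number of violations of a price limit. It holds in every time window in which profits are quasi-concave and the prices beyond the limit are inferior by a margin that exceeds the short-term drift. Two consequences follow. If quasi-concave profit functions converge uniformly, however slowly, to a continuous strictly quasi-concave function, then the prices converge almost surely to its peak. For concave profits whose peaks have a fixed order of growth, the expected loss over $T$ periods is $O(\log T+V\log^2T)$ for fixed $n$, where $V$ is the unknown total drift. No deterministic algorithm has either property, even if it observes exact profits. The bounds count trading periods, not computation.

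*Keywords and Phrases:* dynamic pricing, derivative follower algorithm, comparison-based search, quasi-concavity, dynamic regret

## 1. Introduction

An on-line seller can revise a price schedule in every trading period, but can try only one schedule at a time. When the profit drops, the cause may be the new prices or a change in demand. A derivative follower (DF) faces this ambiguity with a single bit of information per period.

Van Bragt et al. [3] designed a DF with an adaptive step-size, the i-ADF. Their Proposition 1 states that it converges to a peak it has passed, if the profit function is fixed and unimodal on a sufficiently large interval around that peak. For several prices they prove progress in one variable at a time. Changing demand, which motivates their work, is handled by a heuristic and studied experimentally.

Much more is known for fixed functions. Fibonacci search treats one variable [8]. Protasov [14] optimizes a convex function of $n$ variables to relative accuracy $\varepsilon$ with $O(n^2\log(n+1)\log(1/\varepsilon))$ evaluations. Recent comparison-based methods are given in [15, 17]. Restarting such a method lets it notice changes, but every restart posts poor prices again, so the prices do not converge.

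For changing functions, Besbes, Gur and Zeevi [2] measure the loss over $T$ periods in terms of the total drift $V$. For smooth strongly concave profits and one noisy real-valued observation per period, the optimal loss has order $V^{1/3}T^{2/3}$; see [2] and Liu et al. [9]. Zhang et al. [19] use the real-valued difference of consecutive profits and, in the concave case, compete with the best fixed decision. Robert and Bianchin [16] obtain stationarity guarantees for direct search under drift. Paes Leme et al. [13] track one moving valuation, using a bit that tells on which side of the price it lies.

We extend the convergence theorem of [3] to several prices and to changing profits, with the same one-bit feedback. Throughout, the price set is compact and convex and the profit functions are fixed in advance. One algorithm, which needs no tuning, has the following properties.

- It makes only logarithmically many pricing errors in expectation in every window, finite or infinite, that satisfies a quasi-concavity and margin condition. What happened before the window is irrelevant (Theorem 1).
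- Its prices converge almost surely if the profit functions are quasi-concave and tend uniformly to a continuous strictly quasi-concave limit. No rate is required, and the total drift may be infinite (Corollary 1).
- For concave profits with a fixed order of growth around their peaks, its expected loss is $O(\log T+V\log^2T)$ for fixed $n$ (Corollary 2). This includes smooth strongly concave profits with interior peaks.

We know of no earlier guarantees of these kinds for one-bit feedback. The last bound replaces the polynomial dependence on $T$ in [2, 9] by a logarithmic one. Those papers allow observation noise, whereas here every fluctuation of the profit counts as drift. We also show that randomization is necessary. The dependence of Theorem 1 on the accuracy is optimal, and its dependence on time is optimal up to a doubly logarithmic factor.

Several ingredients are borrowed. The search with shrinking pyramids is due to Nemirovski and Yudin [12]; see also [1]. The weights follow the specialists of Freund et al. [5] and the weight sharing of Herbster and Warmuth [7]. Choosing an action as a fixed point resembles defensive forecasting [18]. Our balance equations are those of an M-estimator of location and scatter [10] and are related to Forster's transform [4]. Randomization against arbitrary disturbances is familiar from stochastic approximation [6]. The new step is to combine these ideas so that a test which is spoiled by drift makes as much progress as a test which succeeds.

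Section 2 describes the model and the algorithm. Section 3 states the guarantees, and Section 4 lists what remains open. The appendices contain the lower bounds, the pseudo code and the proofs.

## 2. The Dynamic Pricing Model

### 2.1 The seller

The admissible price schedules form a compact convex set $K\subseteq[-1,1]^n$ with nonempty interior. The profit functions $f_1,f_2,\ldots:K\to\mathbb R$ are unknown and fixed in advance. In period $t$ the seller posts $x_t\in K$ and, for $t\ge2$, learns only whether $f_t(x_t)\ge f_{t-1}(x_{t-1})$.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The drift, the total drift and the loss (or dynamic regret) are
$$\delta_t=\sup_K|f_{t+1}-f_t|,\qquad V=\sum_{t<T}\delta_t,\qquad R_T=\sum_{t\le T}\Big(\sup_Kf_t-f_t(x_t)\Big).$$

A function is *quasi-concave* if its value at any interior point of a segment is at least the smaller of its values at the two ends. It is *strictly quasi-concave* if this inequality is always strict. On an interval, the unimodal functions of [3] are exactly the strictly quasi-concave functions that attain their maximum.

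In several variables, [3] assumes unimodality in each variable separately. That class contains $h((x_1+x_2)/2)-|x_1-x_2|$ for every 1-Lipschitz $h$ with a unique maximum, so it allows arbitrarily many local peaks. We use quasi-concavity because we want to reach the global peak.

### 2.2 Duels

A *duel* between two schedules takes two consecutive periods, in which they are posted in uniformly random order. The second schedule wins if the profit does not drop. Otherwise the first wins.

**Lemma 1** *Consider a duel in periods $\tau$ and $\tau+1$.*

*(i) If $x$ beats $x'$, then $f_\tau(x')\le f_\tau(x)+\delta_\tau$.*

*(ii) If $w$ would lose to every point of a set $Q$ in both orders, then there is a single $t\in\{\tau,\tau+1\}$ such that $f_t(q)>f_t(w)$ for all $q\in Q$.*

Part (ii) makes no assumption on the drift. Drift can decide the outcome for one order, but a defeat in both orders is a fact about one of the actual profit functions. The proofs of the lemmas are in Appendix 3.

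### 2.3 The balanced derivative follower (b-DF)

We use the constants
$$\beta=\frac1{8n},\qquad \kappa=\frac{\beta}{2\sqrt n},\qquad \theta=\frac\kappa8,$$
$$N=\lceil2\kappa^{-2}\ln(4n)\rceil,\qquad M=\lceil4n\ln(32nN)\rceil .$$
Time is divided into *rounds* of $\ell=2(4n+NM)=O(n^4\log^2(2n))$ periods.

**Claims.** A *claim* is a triple $(a,b,z)$ in
$$\Omega=\{\pm e_1,\ldots,\pm e_n\}\times[-2,2]\times K,$$
where the $e_i$ are the coordinate vectors. It can be read as the statement that $z$ is better than every schedule $y$ with $\langle a,y\rangle>b$. Let $\pi$ be the uniform probability measure on $\Omega$. In round $k$ the b-DF holds a bounded measurable weight function $W_k\ge k^{-2}$ on $\Omega$, starting from $W_1=1$.

**Frames.** A *frame* is a point $c\in K$ together with a positive definite matrix $\Sigma$. It determines
$$\hat x=\Sigma^{-1/2}(x-c),\qquad \omega(x)=\frac{\hat x}{\sqrt{1+|\hat x|^2}},\qquad E=\{x:|\hat x|\le\beta/2\}.$$
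All schedules of a round will lie in the ellipsoid $E$.

A claim $(a,b,z)$ is *awake* if $\max_{x\in E}\langle a,x\rangle>b$. Restrict the measure $W_k\,d\pi$ to the awake claims, normalize it, and let $\nu$ be the resulting distribution of $z$. The frame is *balanced* if
$$\int\omega\,d\nu=0,\qquad \int\omega\omega^{\top}d\nu=\frac{I}{2n}. \tag{2.1}$$
Note that $\nu$ itself depends on the frame. For unit vectors $u$, put
$$C_u=\{z\in K:\langle u,\omega(z)\rangle\ge\beta\},\qquad C_0=\{z\in K:|\hat z|\le2\}.$$

**Lemma 2** *A balanced frame exists in every round. For such a frame $E\subseteq K$, $\nu(C_0)\ge\beta$, and $\nu(C_u)\ge\beta$ for every unit vector $u$.*

Informally, the schedules recommended by the awake claims surround $E$ on all sides, and a fair share of them lie close to $E$.

**The test.** The b-DF first holds a tournament to find a poor point $w$ on the boundary of $E$. It then matches $w$ against the base points of a flat pyramid with apex $w$. Whenever $w$ wins a duel, the loser becomes the new apex, and the apex thereby moves towards $c$.

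If an apex loses $M$ duels in a row, the b-DF *rejects* the set $C_u$ behind it, where $u=\hat w/|\hat w|$. If the apex gets close to $c$, then the slope was too weak to be seen through the drift, and the b-DF rejects $C_0$. In both cases weight passes from the awake claims that recommend a rejected schedule to the other awake claims. Appendix 2 gives the details.

## 3. Results

The drift $v$ of a round is the sum of $\delta_t$ over those $t$ for which both $t$ and $t+1$ belong to the round. A *window* is a fixed set of consecutive rounds, finite or infinite.

**Definition 1** *Let $a\in\{\pm e_1,\ldots,\pm e_n\}$, $b\in[-1,1]$ and $S\subseteq K$. A round with first profit function $g$ and drift $v$ is* regular *for $(a,b,S)$ if all its profit functions are quasi-concave and*
$$g\big((1-\theta)x+\theta z\big)>\min\{g(x),g(y)\}+5v \tag{3.1}$$
*for all $x\in K$, all $z\in S$, and all $y\in K$ with $\langle a,y\rangle>b$.*

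The pair $(a,b)$ is an upper or lower limit on one price. Condition (3.1) asks that a short step towards $S$ gain more than $5v$, unless the step already ends that far above a schedule $y$ beyond the limit. No bound is imposed on the change from one round to the next.

**Theorem 1** *Let $a$ and $b$ be as in Definition 1, let $0<\varepsilon\le1$, and let $S\subseteq K$ be measurable with $\rho=\operatorname{vol}S/\operatorname{vol}K>0$. Suppose that all but $D$ rounds of a window starting at round $k$ are regular for $(a,b,S)$. Then the expected number of rounds of the window in which the b-DF posts a schedule $x$ with $\langle a,x\rangle>b+\varepsilon$ is at most*
$$32n\left(\ln\frac{16nk^2}{\varepsilon\rho}+D\right).$$
*The profit functions outside the window and in the $D$ exceptional rounds are arbitrary.*

The bound does not depend on the length of the window. The algorithm knows none of $a,b,S,\varepsilon,k,D$.

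**Corollary 1** *Let $f$ be strictly quasi-concave on $K$, with maximizer $x_g$.*

*(i) If $f$ is continuous, the $f_t$ are quasi-concave, and $f_t\to f$ uniformly, then $x_t\to x_g$ almost surely.*

*(ii) Suppose that $f_t=f$ from round $k$ on, and let $0<\varepsilon\le1$. Let $\rho$ be the fraction of the volume of $K$ that is strictly better than every $y\in K$ with $\|y-x_g\|>\varepsilon$. If $\rho>0$, then from round $k$ on the expected number of periods with $\|x_t-x_g\|>2\varepsilon$ is at most*
$$64n^2\ell\,\ln\frac{16nk^2}{\varepsilon\rho}.$$
*If $K=[-1,1]$, then $\rho\ge\varepsilon/2$ for every unimodal $f$, continuous or not.*

For a fixed unimodal function on a price interval, part (ii) gives the conclusion of [3, Proposition 1] almost surely, together with the error count $O(\log(2/\varepsilon))$. Part (i) fails for the i-ADF and for every other deterministic algorithm (Proposition 1 in Appendix 1).

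**Corollary 2** *Let $p\ge1$ and $0<\mu\le L$. Suppose that each $f_t$ is concave and has a maximizer $m_t$ with*
$$\mu\|x-m_t\|^p\le f_t(m_t)-f_t(x)\le L\|x-m_t\|^p\qquad(x\in K).$$
*Then for all $T\ge2$ the b-DF satisfies*
$$\mathbb E R_T\le C\,(\ln T+V\ln^2T).$$
*The constant $C$ depends only on $n,p,\mu,L$, and grows polynomially in $n$.*

Already for one price and parabolic profits, every algorithm can be made to lose order $V$, and every deterministic algorithm order $V^{2/3}T^{1/3}$ (Proposition 1). Corollary 2 is therefore optimal up to logarithmic factors. Proposition 2 treats the two logarithmic terms in Theorem 1.

## 4. Conclusions

With randomization, the single bit available to a DF is enough to find and keep the peak of a quasi-concave profit function, whenever the slope outweighs the short-term drift in the sense of (3.1). The number of trading periods required is polynomial in the number of prices and logarithmic in the other parameters of Theorem 1.

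We have not optimized the polynomial. Balanced frames are obtained from a fixed-point theorem, and we do not give an efficient way to compute them. Persistent observation noise, customers who react to earlier prices, and profit functions with several peaks require further work.

# APPENDICES

## 1. Analysis of other pricing algorithms

In this appendix $K=[-1,1]$. A *parabola* is a function of the form $\text{const}-(x-m)^2$ with $m\in K$.

**Proposition 1** *Consider algorithms that observe the exact profit $f_t(x_t)$.*

*(i) For every deterministic algorithm there is a uniformly convergent sequence of parabolas on which the prices do not converge to the peak of the limit. This also holds if prices range over $\mathbb R$.*

*(ii) Let $12\le V\le T$. For every deterministic algorithm there is a sequence of parabolas with total drift at most $V$ and $R_T\ge V^{2/3}T^{1/3}/324$. For every randomized algorithm there is such a sequence with $\mathbb ER_T\ge\lfloor V/2\rfloor/4$.*

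The reason for the deterministic bounds is that a small change in the level of the profit can conceal a large displacement of the peak from a predictable seller.

A *tent* with peak $m\in K$ is the function $\min\{x,2m-x\}$.

**Proposition 2** *Let $B\ge1$ be an integer.*

*(i) Suppose that on every fixed tent a randomized DF posts, in expectation, at most $B$ prices farther than $\varepsilon$ from the peak. Then $B\ge\frac12\log_2\frac1{2\varepsilon}$.*

*(ii) Let $\eta=1/(4B+2)$, and consider sequences of tents that change only between rounds. Suppose that a randomized algorithm, which may observe exact profits, has the following property on all such sequences. In every window within the first $T$ periods, and for every interval containing all peaks of that window, it posts in expectation at most $B$ prices farther than $\eta$ from the interval. Then*
$$T<4B\ell(2B+1)^{4B},$$
*so that $B=\Omega(\log T/\log\log T)$. The b-DF has this property with $B=O(\log T)$.*

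## 2. Technical description of the b-DF

A frame has $4n$ *test points*, listed with repetitions if necessary. They are the $2n$ points with $\hat x=\pm(\beta/2)e_i$ and, for each $a\in\{\pm e_1,\ldots,\pm e_n\}$, the point of $E$ that maximizes $\langle a,x\rangle$.

For $w\ne c$, choose an orthonormal basis $u_1,\ldots,u_{n-1}$ of $\hat w^\perp$. The $2n-1$ *base points* $q$ of $w$ are given by
$$\hat q=(1-\kappa^2)\hat w\qquad\text{and}\qquad \hat q=(1-\kappa^2)\hat w\pm\kappa|\hat w|u_i .$$

**Algorithm 1** Round $k$ of the b-DF.

1. Choose a balanced frame for $W_k$.
2. Let $w$ be the first test point. For each other test point in turn, hold a duel with $w$ and let $w$ be the loser.
3. If $|\hat w|\le\kappa/2$, reject $C_0$ and go to step 6.
4. Hold a *series* of at most $M$ duels between $w$ and independent, uniformly chosen base points of $w$. As soon as $w$ wins, replace $w$ by the loser and return to step 3.
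5. If $w$ has lost all $M$ duels, reject $C_u$ with $u=\hat w/|\hat w|$.
6. Post $c$ for the rest of the round.
7. Multiply the weight of each awake claim by $1+\beta/2$, and also by $1/2$ if its $z$ lies in the rejected set. Then add $(k+1)^{-2}$ to the weight of every claim. The result is $W_{k+1}$.

Every base point satisfies
$$|\hat q|^2\le(1-\kappa^2+\kappa^4)|\hat w|^2\le(1-\kappa^2/2)|\hat w|^2.$$
Hence all posted schedules lie in $E$. After $N$ replacements in step 4 we have $|\hat w|\le(\beta/2)e^{-\kappa^2N/4}\le\kappa/2$. There are thus at most $N$ series, and the round fits into $\ell$ periods.

Only finitely many histories can precede a given round. We fix one choice of frame and bases for each history, so no question of measurability arises.

## 3. Proofs

**Proof of Lemma 1.** (i) Depending on the order, either $f_{\tau+1}(x)\ge f_\tau(x')$ or $f_\tau(x)>f_{\tau+1}(x')$. Replacing $f_{\tau+1}$ by $f_\tau$ costs at most $\delta_\tau$.

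(ii) For every $q\in Q$ we have $f_{\tau+1}(q)\ge f_\tau(w)$ and $f_\tau(q)>f_{\tau+1}(w)$. If $f_\tau(w)>f_{\tau+1}(w)$, the first inequality gives the assertion with $t=\tau+1$. Otherwise the second gives it with $t=\tau$. QED

**Proof of Lemma 2.** Claims with $b<-1$ are awake in every frame, because $c\in E\cap K$. The awake weight is therefore at least $1/(4k^2)$. Since $W_k$ is bounded, the density of $\nu$ has an upper bound that does not depend on the frame. Moreover, $\max_E\langle a,x\rangle$ is continuous in $(c,\Sigma)$ and $b$ has a density. Hence $\nu$ depends continuously on the frame in total variation.

Put $s(z)=\sqrt{1+|\hat z|^2}$. For $0<\eta\le1$, consider the continuous map
$$(c,\Sigma)\mapsto\left(\frac{\int z\,s^{-1}d\nu}{\int s^{-1}d\nu},\ \ \eta I+2n\int\frac{(z-c)(z-c)^\top}{s^2}\,d\nu\right).$$
Since $|z-c|^2\le4n$, it maps the compact convex set
$$K\times\{\Sigma:\eta I\preceq\Sigma\preceq(8n^2+1)I\}$$
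into itself. By Brouwer's theorem it has a fixed point, and there
$$\int\omega\,d\nu=0,\qquad I=\eta\Sigma^{-1}+2n\int\omega\omega^\top d\nu. \tag{A.1}$$
Taking traces gives $\int|\omega|^2d\nu\le1/2$. Outside $C_0$ we have $|\omega|^2>4/5$, so $\nu(C_0)\ge3/8$.

The density bound now shows that the volume of $\{|\hat z|\le2\}$, and with it $\det\Sigma$, is bounded below independently of $\eta$. As $\Sigma$ is bounded above, its least eigenvalue stays away from zero. Let $\eta\to0$ along a sequence for which the fixed points converge. By continuity, (A.1) becomes (2.1).

Now take any balanced frame. The same trace argument gives $\nu(C_0)\ge3/8\ge\beta$. For a unit vector $u$, let $X=\langle u,\omega\rangle$. Under $\nu$ it has mean zero and second moment $4\beta$, and $|X|\le1$. Therefore
$$\beta+\nu(C_u)\ge\int\max\{X,0\}\,d\nu=\tfrac12\int|X|\,d\nu\ge2\beta .$$
In particular, for every $u$ some $z\in K$ has $\langle u,\hat z\rangle\ge\beta$. Since $K$ is closed and convex, it contains $\{|\hat x|\le\beta\}$, and hence $E$. QED

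The proof of Theorem 1 rests on the following property of the test.

**Lemma 3** *Consider a round that is regular for $(a,b,S)$, and condition on a history of the earlier rounds for which $\max_{x\in E}\langle a,x\rangle>b$. Then each $z\in S$ lies in the rejected set with probability at most $\beta/4$.*

PROOF. Let $g$ and $v$ be as in Definition 1. Let $y$ be the test point that maximizes $\langle a,\cdot\rangle$ on $E$, so that $y\in K$ and $\langle a,y\rangle>b$. Let $w$ be the final apex. We first show that
$$g(w)\le g(x)+3v\qquad\text{for every test point }x. \tag{A.2}$$
By construction there is a chain $x=w_0,w_1,\ldots,w_j=w$, possibly with $j=0$, in which $w_{i-1}$ beats $w_i$ in a duel starting at time $\tau_i$, and $\tau_1<\dots<\tau_j$. Apply Lemma 1(i) to each link. The errors $\delta_{\tau_i}$ sum to at most $v$. Passing successively from $g$ to $f_{\tau_1},\ldots,f_{\tau_j}$ costs at most $v$ in total, and returning from $f_{\tau_j}$ to $g$ costs at most $v$. This proves (A.2).

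There are two ways in which the test can end.

(a) *The set $C_0$ is rejected.* Then $|\hat w|\le\kappa/2$. Suppose that $z\in C_0$, and define $x$ by $w=(1-\theta)x+\theta z$. Then
$$|\hat x|\le|\hat w|+\frac{\theta}{1-\theta}\,|\hat z-\hat w|\le\frac\kappa2+\frac{3\kappa}7<\kappa .$$
In frame coordinates, the convex hull of the points $\pm(\beta/2)e_i$ contains the ball of radius $\beta/(2\sqrt n)=\kappa$. So $x$ is a convex combination of test points, and in particular $x\in K$. By quasi-concavity and (A.2), both $g(x)$ and $g(y)$ are at least $g(w)-3v$. This contradicts (3.1). In this case $z$ is therefore never rejected.

(b) *A set $C_u$ is rejected.* Call a series *sound* if, in one of the $2M$ periods available to it, all base points have strictly larger profit than the apex. The profit functions are fixed in advance, so soundness is determined when the series begins.

In a series that is not sound, Lemma 1(ii) shows that for each duel there is a base point and an order with which the apex wins. Each duel is thus won with conditional probability at least $1/(4n)$. All $M$ duels are lost with probability at most $e^{-M/(4n)}\le1/(32nN)$. As there are at most $N$ series, the probability that step 5 follows a series that is not sound is at most $1/(32n)=\beta/4$.

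It remains to show that $z\notin C_u$ if the last series is sound. Let $t$ be a period of the round with $f_t(q)>f_t(w)$ for all base points $q$, and suppose that $z\in C_u$. Write
$$\hat z-\hat w=hu+\sum_i\gamma_iu_i,\qquad s=\sqrt{1+|\hat z|^2}.$$
Since $\hat w$ is parallel to $u$, we have $\sum_i|\gamma_i|\le\sqrt n\,|\hat z|$. Consequently
$$h\ge\beta s-\frac\beta2\ge\frac{\beta s}2=\kappa\sqrt n\,s\ge\kappa\sum_i|\gamma_i| .$$
So $\hat z-\hat w$ is a nonnegative combination of $u$ and the vectors $\kappa u\pm u_i$. These are positive multiples of the vectors $\hat w-\hat q$. Hence $z-w=\sum_q\alpha_q(w-q)$ with all $\alpha_q\ge0$, which means that $w$ is a convex combination of $z$ and the base points.

Quasi-concavity of $f_t$ now forces $f_t(z)\le f_t(w)$. With (A.2) we obtain
$$g(z)\le g(w)+2v\le g(y)+5v.$$
But (3.1) with $x=z$ gives $g(z)>g(y)+5v$, a contradiction. QED

**Proof of Theorem 1.** By Lemma 2, the rejected set always has $\nu$-measure at least $\beta$. The multiplications in step 7 therefore change the total awake weight by a factor of at most $(1+\beta/2)(1-\beta/2)\le1$. On every run, and for every $j$,
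$$\int W_j\,d\pi\le\sum_{i\le j}i^{-2}<2. \tag{A.3}$$

By monotone convergence we may assume that the window ends at some round $k'$. Put
$$A=\{a\}\times[b,b+\varepsilon]\times S,\qquad\text{so that}\qquad \pi(A)=\frac{\varepsilon\rho}{8n}.$$
Let $U$ be the number of regular rounds of the window with $\max_E\langle a,x\rangle>b+\varepsilon$. In these rounds every claim in $A$ is awake.

Fix $\xi\in A$. If $\xi$ is awake in a regular round, Lemma 3 applies. The conditional expected increase of its log-weight is then at least
$$\ln(1+\beta/2)-(\beta/4)\ln2\ge\beta/4=\frac1{32n}.$$
If $\xi$ is not awake, its weight does not decrease. In an exceptional round its log-weight falls by at most $\ln2$. Since $W_k\ge k^{-2}$,
$$\mathbb E\ln W_{k'+1}(\xi)\ge-2\ln k+\frac{\mathbb EU}{32n}-D\ln2 .$$
By Jensen's inequality and (A.3), the average of $\ln W_{k'+1}$ over $A$ is at most $\ln(2/\pi(A))$ on every run. Averaging over $\xi\in A$ gives
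$$\mathbb EU\le32n\left(\ln\frac{16nk^2}{\varepsilon\rho}+D\ln2\right).$$
All posted schedules lie in $E$, so at most $U+D$ rounds are counted in the theorem. Finally, $32n\ln2+1\le32n$. QED

**Proof of Corollary 1.** If $f$ is strictly quasi-concave and $f(z)>f(y)$, then for all $x\in K$,
$$f\big((1-\theta)x+\theta z\big)-\min\{f(x),f(y)\}>0. \tag{A.4}$$
This is clear for $x=z$. For $x\ne z$ the first term exceeds $\min\{f(x),f(z)\}$.

In both parts we apply Theorem 1 to the $2n$ directions $a$, with $b=\langle a,x_g\rangle+\varepsilon$. Directions with $b>1$ can be ignored, since no schedule violates such a limit.

(i) Fix $0<\varepsilon\le1$. We may assume that $Y=\{y\in K:\|y-x_g\|\ge\varepsilon\}$ is nonempty. The maximizer of $f$ is unique. Hence, for small $\alpha>0$, the set $S=x_g+\alpha(K-x_g)$ satisfies $\min_Sf>\max_Yf$. The left side of (A.4) is continuous, so it has a positive minimum over $(x,y,z)\in K\times Y\times S$.

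Uniform convergence implies that the first function of round $j$ tends to $f$ and that the drift of round $j$ tends to zero. All sufficiently late rounds are therefore regular. By Theorem 1, the number of periods with $\|x_t-x_g\|>2\varepsilon$ has finite expectation, and so is almost surely finite. Now let $\varepsilon$ run through $1,\frac12,\frac13,\ldots$

(ii) Let $S$ be the set that defines $\rho$. It is convex, hence measurable. From round $k$ on we have $v=0$, and (A.4) shows that every round is regular. Sum the bound of Theorem 1 over the directions and multiply by $\ell$.

If $K=[-1,1]$, at least one of the points $x_g\pm\varepsilon$ lies in $K$. Among those that do, take one with the largest profit. The segment from this point to $x_g$ lies in $S$, so $\rho\ge\varepsilon/2$. QED

**Proof of Corollary 2.** The loss in one period is at most $\Lambda=2^pL$. Fix $\lambda$ with $1/T\le\lambda\le\Lambda$, and give period $t$ the label $\lfloor\lambda^{-1}\sum_{\tau<t}\delta_\tau\rfloor$. Among the rounds completed by time $T$, at most $V/\lambda$ contain different labels. The others form at most $1+V/\lambda$ windows, each with a constant label.

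Consider one such window. Let $h$ be its first profit function, with maximizer $m$, and put $d(x)=h(m)-h(x)$. Every function of the window is within $\lambda$ of $h$, and every round has $v\le\lambda$. Set
$$\varepsilon=\Big(\frac{9\lambda}{\theta\mu}\Big)^{1/p},\qquad \alpha=\Big(\frac\lambda\Lambda\Big)^{1/p},\qquad S=m+\alpha(K-m).$$
Then $\rho=\alpha^n$, and $d\le\lambda$ on $S$.

Let $x,y\in K$ and $z\in S$ with $\|y-m\|>\varepsilon$. Then $\Delta=\max\{d(x),d(y)\}\ge9\lambda/\theta$. Convexity of $d$ gives
$$d\big((1-\theta)x+\theta z\big)\le(1-\theta)\Delta+\lambda\le\Delta-8\lambda .$$
Replacing $h$ by the first function of any round of the window leaves a margin of at least $6\lambda>5v$. So every round is regular for each $(a,\langle a,m\rangle+\varepsilon,S)$ with $\langle a,m\rangle+\varepsilon\le1$.

By Theorem 1, the expected number of rounds of the window that contain a schedule with $\|x-m\|>2\varepsilon$ is $O(n^3\ln T)$, where the constant depends on $p,\mu,L$. If $\varepsilon>1$ there are no such rounds. In the remaining rounds the loss per period is at most
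$$L(2\varepsilon)^p+2\lambda=G\lambda,\qquad G=2+\frac{9\Lambda}{\theta\mu}.$$

Let $J(\lambda)$ count the completed rounds in which some period has loss above $G\lambda$. We have shown that $\mathbb EJ(\lambda)=O\big(n^3(1+V/\lambda)\ln T\big)$ for $1/T\le\lambda\le\Lambda$. Also $J(\lambda)=0$ for $\lambda>\Lambda$. Integrating over loss levels, and allowing for one incomplete round, we find
$$\mathbb ER_T\le\ell\Lambda+G+\ell G\int_{1/T}^{\infty}\mathbb EJ(\lambda)\,d\lambda\le C(\ln T+V\ln^2T).$$
QED

**Proof of Proposition 1.** Let $x_t$ be the prices that a deterministic algorithm posts on the fixed function $g(x)=-x^2$. Define
$$\varphi_t(x)=-x^2+x-x_t .$$
This parabola has its peak at $1/2$, and $\varphi_t(x_t)=g(x_t)$. Replacing $g$ by $\varphi_t$ in any set of periods therefore leaves the run unchanged.

(i) If $x_t\not\to0$, the algorithm fails on $g$. If $x_t\to0$, then $\varphi_t\to-x^2+x$ uniformly, and the algorithm fails on the sequence $(\varphi_t)$.

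(ii) Let $h=\lceil8(T/V)^{1/3}\rceil$, so that $8\le h\le9(T/V)^{1/3}\le T$. Form $J=\lfloor T/h\rfloor\ge T/(2h)$ blocks of $h$ periods. Call a block *light* if $\sum|x_t|\le1$ on it. On any other block, $\sum x_t^2\ge1/h$. If at least half the blocks are not light, the loss on $g$ is at least
$$\frac{J}{2h}\ge\frac{T}{4h^2}\ge\frac{V^{2/3}T^{1/3}}{324}.$$

Otherwise use $\varphi_t$ on $\min\{\lfloor V/6\rfloor,\lceil J/2\rceil\}$ light blocks, and $g$ elsewhere. Each such block adds drift at most 2 at either end and at most 2 inside, so the total drift is at most $V$. Its loss is $\sum(x_t-\frac12)^2\ge h/4-1\ge h/8$. The total loss is thus at least $\min\{Vh/96,\,T/32\}\ge V^{2/3}T^{1/3}/32$.

For a randomized algorithm, take $f_t(x)=-(x-m_t)^2$. Let $m_t=\pm\frac12$ be independent and uniform in the first $\lfloor V/2\rfloor$ periods, and keep the last of these functions afterwards. Each change adds drift 2, and each of these periods has expected loss at least $1/4$. Some fixed choice of the signs attains the average. QED

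**Proof of Proposition 2.** (i) By Markov's inequality, with probability at least $1/2$ one of the first $2B$ prices is within $\varepsilon$ of the peak. Once the coin flips are fixed, fewer than $2^{2B}$ prices can occur in these periods. For a peak drawn uniformly from $[-1,1]$, the probability is therefore at most $2^{2B}\varepsilon$.

(ii) Divide time into phases of $4B$ rounds. We successively give each complete phase a label $j\in\{0,\ldots,4B-1\}$, and use the peak $j\eta$ throughout that phase.

Suppose the earlier labels are fixed. Consider a trial in which the next phase has peak 1, and let $X$ count its prices below $1-\eta$. By assumption $\mathbb EX\le B$. So with probability at least $3/4$ some price of the phase is at least $1-\eta$.

The $4B$ cells $(j\eta,(j+1)\eta]$ are disjoint and lie below $1-\eta$. One of them is therefore visited with probability at most $1/4$. Take its index $j$ as the label. This choice depends only on probabilities, not on the coin flips.

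With probability at least $1/2$, the trial posts a price above $j\eta$ and the first such price exceeds $(j+1)\eta$. The tents with peaks $1$ and $j\eta$ agree on $[-1,j\eta]$, so the actual run posts that same price. Thus a phase with label $j$ contributes at least $1/2$ to the expected number of prices farther than $\eta$ from $[0,j\eta]$.

It follows that a stretch of consecutive phases with labels at most $j$ contains the label $j$ at most $2B$ times. Let $L_j$ be the length of the longest such stretch, with $L_{-1}=0$. Then $L_j+1\le(2B+1)(L_{j-1}+1)$. Hence $\lfloor T/(4B\ell)\rfloor+1\le(2B+1)^{4B}$, as required.

For the b-DF, let $r$ be the largest peak in the window. We may assume $r+\eta<1$. Apply Theorem 1 with $a=1$, $b=r+\eta/2$, $\varepsilon=\eta/2$ and $S=[r,b]$. Every round has $v=0$ and is regular by (A.4). The smallest peak is treated symmetrically. The expected number of offending prices is at most $64\ell\ln(128T^2/\eta^2)$, which is at most $B$ for a suitable $B=O(\log T)$. QED

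Brouwer's theorem, used in Lemma 2, states that a continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point; for a proof in the case of a ball, to which the general case reduces, see [11].
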